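\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\law}{law}

\begin{document}
\title{The Exact Limit of One-Pass Limited Memory Learning in Convex
Generalized Linear Models with Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic quasi-Newton methods keep a few vectors in memory, and often
estimate curvature on samples that are separate from the gradient samples. We
determine the best accuracy that any one-pass method of this kind can reach on
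a well-specified generalized linear model with a convex loss, Gaussian inputs
and a Gaussian parameter, when the number of examples grows in proportion to
the dimension $n$. We assume that the signal covariance has a bounded spectrum
with a limiting distribution, and that a label carries finite information. We
prove that no algorithm with $o(n^2)$ bits of memory improves by a fixed margin
on a mini-batch Newton-like iteration that stores $O(n\log n)$ bits. Both are
given the covariances of the model. The optimal error is determined by a
one-dimensional integral. For noisy least squares, limited memory replaces the
effective dimension in the sample size by a log-determinant. For an isotropic
halfspace, it doubles the number of examples required, in the limit of small
error.
\end{abstract}

\section{Introduction}

When a statistical model has a very large number of parameters, an optimization
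method can afford to store some vectors but not a dense matrix. If the data
arrive as a stream, it cannot return to earlier examples either. Much work has
gone into using second-order information under these two restrictions.

The problem we study is
\begin{equation}\label{prob}
  \min_{w\in\R^n} F(w)=\E[\ell(x^Tw;z)],
\end{equation}
where $x$ is an input, $z$ is its label, and the loss $\ell$ is convex in its
first argument. Byrd, Hansen, Nocedal and Singer \cite{BHNS} solve such
problems with the iteration
\begin{equation}\label{sqn}
  w^{k+1}=w^k-\alpha^kH_k\widehat\nabla F(w^k),
\end{equation}
in which $\widehat\nabla F$ is a mini-batch gradient. Their stochastic
quasi-Newton (SQN) method rests on two decisions. The matrix $H_k$ is
represented by $M\ll n$ pairs of vectors. And these pairs come from
Hessian-vector products on samples drawn separately from the gradient samples.

The purpose of this paper is to find the best accuracy that these two decisions
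permit. Does any use of limited memory do better than \eqref{sqn} with an ideal
matrix $H_k$? How much is lost against a method that keeps all the data?
Classical asymptotics do not settle these questions. If $n$ is fixed and the
number $N$ of examples tends to infinity, then for regular models the ideal
Newton-like iteration, averaged stochastic gradient descent and batch
minimization have the same leading error \cite{Murata,PJ}. Large models are
often far from this regime: both real datasets in \cite{BHNS} have
$N/n\approx6$. We therefore let $n\to\infty$ with $N/n\to\tau$.

We answer both questions for well-specified models with Gaussian inputs and a
Gaussian parameter $w^*$, under the conditions listed in Assumptions~1. The
answer involves two scalar functions. The first, $v(a)$, is the error left
after observing $w^*$ through Gaussian noise of precision $a$. The second,
$J(v)$, is the Fisher information of a label when the prediction is uncertain
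with variance $v$. Set
\begin{equation}\label{curve}
  v^*(\tau)=v(a(\tau)),\qquad\text{where}\qquad
  \tau=\int_0^{a(\tau)}\frac{da}{J(v(a))}.
\end{equation}
Our main result, Theorem~\ref{main}, says that an iteration of the form
\eqref{sqn}, applied to a smoothed loss, comes arbitrarily close to the squared
prediction error $v^*(\tau)$, and that \emph{no one-pass method with $o(n^2)$
bits of memory does better}. The competing method may perform arbitrary
computations, and it may know the input distribution exactly. Thus there is no
gain in going from two stored vectors to any subquadratic amount of memory.

In the isotropic case, the curve \eqref{curve} was found in statistical physics
by optimizing over a family of update rules that store one vector
\cite{KC,BR,Opper}. Our contribution is the lower bound for all algorithms. The
memory lower bounds known to us for regression give at best the order of
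magnitude of the sample size \cite{SSV,OA1,OA2}, whereas \eqref{curve} gives
its exact limit at every accuracy.

Section~\ref{method} describes the model and the method, and
section~\ref{analysis} proves optimality. Least squares, logistic regression
and halfspaces are worked out in section~\ref{examples}. Earlier work is
discussed in section~\ref{related}, and section~\ref{final} closes with the
scope of the results.

\bigskip\noindent\emph{Notation.}
We write $\|u\|_A^2=u^TAu$, $\log_+=\max(\log,0)$, and $A_+$ for the positive
part of a symmetric matrix. Logarithms are natural, $\KL$ is relative entropy,
and $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information. The letter
$G$, with or without indices, denotes a standard normal variable. Unless stated
otherwise, limits are taken as $n\to\infty$. The symbols $o_P$ and $O_P$ refer
to orders in probability.

\section{A Newton-like method with limited memory}\label{method}

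The parameter $w^*$ is drawn once. Given $w^*$, the examples $(x_i,z_i)$ are
independent and identically distributed. For $v>0$ we define the likelihood,
its smoothed version, and the smoothed loss by
\begin{equation}\label{smooth}
 p(z|h)=e^{-\ell(h;z)},\quad
 p_v(z|m)=\E\,p(z|m+\sqrt v\,G),\quad
 \ell_v(m;z)=-\log p_v(z|m).
\end{equation}

\medskip\noindent\textbf{Assumptions 1}

\smallskip\noindent\emph{(1) The parameter $w^*\sim\Nor(0,\Gamma)$ and the
inputs $x_i\sim\Nor(0,\Sigma/n)$ are independent, with $\Gamma,\Sigma\succ0$.
The matrix $C=\Sigma^{1/2}\Gamma\Sigma^{1/2}$ satisfies $C\preceq\Lambda I$ for
a constant $\Lambda$. The empirical distribution of its eigenvalues converges
weakly to a law $\nu$ with mean $\rho>0$.}

\smallskip\noindent\emph{(2) Given $x$ and $w^*$, the label has density
$p(\cdot|x^Tw^*)$ with respect to a fixed $\sigma$-finite measure. The loss is
measurable, does not depend on $n$, takes values in $(-\infty,\infty]$, and is
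convex in $h$. The label is not independent of $x^Tw^*$.}

\smallskip\noindent\emph{(3) For every $\underline v>0$ there is a constant
$\kappa$ such that, for all $h,m\in\R$ and $\underline v\le v\le\rho$,}
\begin{equation}\label{finite}
  \KL\big(p(\cdot|h)\,\|\,p_v(\cdot|m)\big)\le\kappa(1+h^2+m^2).
\end{equation}

\medskip
No lower bound on the eigenvalues is needed, so the problem may be arbitrarily
ill conditioned. Condition \eqref{finite} says that a label carries finite
information; it is verified for our examples in section~\ref{examples}. We
measure accuracy by the mean squared error of the linear prediction,
\[
  \err(w)=\|w-w^*\|_\Sigma^2/n .
\]

A \emph{one-pass method with $B$ bits} has states $W_i\in\{0,1\}^B$, starts
from a fixed $W_0$, and computes
\begin{equation}\label{stream}
  W_i=\psi_i(W_{i-1},x_i,z_i,\omega),\quad i=1,\dots,N,
  \qquad \widehat w=\psi(W_N,\omega).
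\end{equation}
The maps are arbitrary measurable functions, and may depend on $n,\Sigma,\Gamma$
and $\ell$. The object $\omega$ is any source of randomness that is independent
of $w^*$ and of the examples. It is not charged to the memory.

This definition covers the streaming form of SQN, with any batch sizes, provided
that $M$ times the word length is $o(n)$. For least squares and logistic
regression a sampled Hessian does not involve the label. Any number of
independent Hessian samples can then be placed in $\omega$, free of charge. For
other losses we count them among the $N$ examples.

We now define the functions in \eqref{curve}. The first is
\[
  v(a)=\int\frac{c}{1+ac}\,d\nu(c),
\]
which decreases from $v(0)=\rho$ to $0$. For the second, fix $0<v\le\rho$ and
consider the \emph{scalar model}
\begin{equation}\label{scalar}
  m\sim\Nor(0,\rho-v),\qquad h=m+\sqrt v\,G,\qquad z\sim p(\cdot|h),
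\end{equation}
with $G$ independent of $m$. Here $m$ stands for the current prediction and $h$
for the true one. We set
\[
  g_v(m;z)=-\ell_v'(m;z),\qquad J(v)=\E\,g_v(m;z)^2,
\]
where primes denote derivatives in $m$.

The method is stated in Algorithm~\ref{alg}. To make its memory finite we use
the grid
\[
  \mathcal G=\{w:\ \Gamma^{-1/2}w\in n^{-1}\mathbb Z^n,\
  \|w\|_{\Gamma^{-1}}\le2\sqrt n\},
\]
whose points can be encoded with $O(n\log n)$ bits.

\begin{algorithm}[ht]
\caption{Newton-like method with a smoothed loss}\label{alg}
\textbf{Input:} number of batches $K$, $\delta=\tau/K$, and a batch size $b$
with $b/n\to\delta$
\begin{algorithmic}[1]
\State Set $w^0=0$, $a_0=0$, $v_0=\rho$, $H_0=\Gamma$
\For{$k=0,\dots,K-1$}
  \State $J_k=J(v_k)$, \ $a_{k+1}=a_k+\delta J_k$, \ $v_{k+1}=v(a_{k+1})$
  \State $H_{k+1}=(\Gamma^{-1}+a_{k+1}\Sigma)^{-1}$
  \State Let $\mathcal S_k$ index the next $b$ examples
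  \State $w^{k+1}=w^k-H_{k+1}\sum_{i\in\mathcal S_k}
          \ell_{v_k}'(x_i^Tw^k;z_i)\,x_i$
  \State Move $w^{k+1}$ to a nearest point of $\mathcal G$ in the norm
          $\|\cdot\|_{\Gamma^{-1}}$
\EndFor
\end{algorithmic}
\end{algorithm}

We will see that $J_k$ is the mean curvature of the smoothed loss. Hence
$a_{k+1}\Sigma$ plays the role of the expected Hessian of all the losses seen so
far, and $\Gamma^{-1}$ that of a regularization term. If $\Sigma=I$ and
$\Gamma=\rho I$, then $H_k=v_kI$ and the method is mini-batch stochastic
gradient descent on the smoothed loss.

\subsection{Computational Cost}

Each example costs $O(n)$ operations and one evaluation of the scalar function
$\ell_v'$. In addition there are $K$ linear systems with matrices
$\Gamma^{-1}+a_k\Sigma$. The conjugate gradient method solves them using
products with $\Gamma^{-1}$ and $\Sigma$. Products with $\Sigma$ are the
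idealized form of the curvature information in SQN, and we do not count them.

The data-dependent storage consists of $w^k$ and the partial sum in Step~6. To
fit definition \eqref{stream}, we keep $\Sigma^{-1/2}$ times this sum on the
grid $n^{-2}\mathbb Z^n$, within the ball of radius $n^2$. The proof of
Lemma~\ref{iter} shows that the squared loss derivatives in a batch sum to
$O_P(n)$. By the Cauchy--Schwarz inequality the stored vector has norm $O_P(n)$,
so its total rounding error is $o_P(1)$. This error is absorbed by the remainder
in \eqref{batch} below. The method thus uses $O(n\log n)$ bits.

\section{Optimality Analysis}\label{analysis}

Assumptions~1 are in force throughout this section, and $\tau>0$ is fixed.
Replacing $x$ by $\Sigma^{-1/2}x$ and $w$ by $\Sigma^{1/2}w$, we may assume in
the proofs that $\Sigma=I$ and $\Gamma=C$. Then
\[
  H_k=(C^{-1}+a_kI)^{-1}\preceq\Lambda I,\qquad \Tr(H_k)/n\to v_k .
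\]
We make repeated use of the Donsker--Varadhan inequality: for probability
measures $P,P'$ and a function $f$ that is nonnegative or $P$-integrable,
\begin{equation}\label{dv}
  \E_Pf\le\KL(P\|P')+\log\E_{P'}e^{f}.
\end{equation}

The plan is as follows. We first compute the error of Algorithm~\ref{alg}. We
then run it alongside an arbitrary competitor and treat the pair as one method.
The pair always holds a point with error $v_k$. We show that it can therefore
retain only about $v_kJ_k/2$ nats of information about $w^*$ per new example.
Algorithm~\ref{alg} gains this amount by itself, so nothing is left for the
competitor to add.

We begin with the smoothed loss. We discard the labels $z$ for which
$p(z|\cdot)$ vanishes almost everywhere; by \eqref{finite} they have probability
zero.

\begin{lem}\label{loss}
Let $0<v\le\rho$.

(i) The function $\ell_v(\cdot;z)$ is smooth, and $0\le\ell_v''\le1/v$.

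(ii) In the scalar model \eqref{scalar}, $g=g_v(m;z)$ has finite moments of all
orders, and
\[
  \E[gm]=0,\qquad \E[g(h-m)]=vJ(v),\qquad \E\,\ell_v''(m;z)=J(v).
\]

(iii) The function $J$ is continuous, and $0<J(v)\le1/v$.

(iv) Equation \eqref{curve} determines $a(\tau)$. For all $k\le K$ we have
$v_k\ge\underline v:=\rho e^{-\Lambda\tau/\rho}$, and $v_K\to v^*(\tau)$ as
$K\to\infty$.
\end{lem}
\begin{proof}
The convex function $\ell(\cdot;z)$ has an affine minorant. Hence $p_v$ is
finite and can be differentiated under the integral sign, which gives
\begin{equation}\label{tweedie}
  g=\frac{\E[h-m\mid m,z]}{v},\qquad
  \ell_v''=\frac1v-\frac{\mathrm{Var}(h\mid m,z)}{v^2}.
\end{equation}
A convolution of log-concave functions is log-concave \cite{Prekopa}, so
$\ell_v''\ge0$. This proves (i). Part (ii) and the bound $J\le1/v$ follow from
\eqref{tweedie}, Jensen's inequality and the law of total variance.

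For continuity, draw $h\sim\Nor(0,\rho)$ and $z$ first, and set
$m=(1-v/\rho)h+\sqrt{v(1-v/\rho)}\,G$ with an independent $G$. Then $g$ is
almost surely continuous in $v$, and $\E g^4\le3/v^2$ gives uniform
integrability of $g^2$.

Suppose that $J(v)=0$. Then for some $m_0$ we have $g_v(m_0;z)=0$ for almost
every $z$. Convexity gives $p_v(z|m)\le p_v(z|m_0)$ for every $m$, and equality
must hold almost everywhere because both sides are densities. For any set of
labels, its probability given $h$ is thus a bounded function of $h$ with a
constant Gaussian convolution. It is therefore constant almost everywhere,
contrary to part (2) of Assumptions~1.

Finally, $v(a)\ge\rho/(1+\Lambda a)$, so $J(v(a))\le(1+\Lambda a)/\rho$. The
integral in \eqref{curve} therefore increases to infinity, and
\[
  1+\Lambda a_k\le(1+\delta\Lambda/\rho)^k\le e^{\Lambda\tau/\rho}.
\]
On this bounded range $J(v(a))$ is positive and uniformly continuous. As
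$K\to\infty$, the integral of $1/J(v(a))$ over $[a_k,a_{k+1}]$ is thus
$\delta(1+o(1))$, uniformly in $k$. Summing gives $a_K\to a(\tau)$.
\end{proof}

The next lemma shows that the iterates behave like posterior means under
Gaussian observations of $w^*$.

\begin{lem}\label{iter}
Fix $K$ and $k\le K$. On an enlarged probability space there is a vector
$\bar w^k$ such that $\bar w^k\sim\Nor(0,C-H_k)$ and
$w^*-\bar w^k\sim\Nor(0,H_k)$ are independent, and
\begin{equation}\label{close}
  \E\|w^k-\bar w^k\|_{C^{-1}}^2=o(n).
\end{equation}
Consequently,
\begin{equation}\label{shell}
  \E|\err(w^k)-v_k|\to0,\qquad \E\|w^*-w^k\|_{H_k^{-1}}^2=n+o(n).
\end{equation}
Moreover, for a new example $(x,z)$, with $h=x^Tw^*$, $m=x^Tw^k$ and
$g=g_{v_k}(m;z)$,
\begin{equation}\label{rate}
  \limsup\E\big[g(h-m)-\tfrac12v_kg^2\big]\le\tfrac12v_kJ(v_k).
\end{equation}
\end{lem}
\begin{proof}
We will construct vectors $\xi_j\sim\Nor(0,I)$ that are independent of each
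other and of $w^*$, and set
\[
  \bar w^k=H_k\sum_{j<k}\big(\delta J_jw^*+\sqrt{\delta J_j}\,\xi_j\big).
\]
This is the conditional mean of $w^*$ given the terms of the sum, and the
conditional covariance is $H_k$. So $\bar w^k$ has the stated law. Also,
\begin{equation}\label{ideal}
  \bar w^{k+1}=\bar w^k+H_{k+1}\big[\delta J_k(w^*-\bar w^k)
  +\sqrt{\delta J_k}\,\xi_k\big].
\end{equation}
Since $I\preceq\Lambda C^{-1}$ and $H_k^{-1}\preceq(1+\Lambda a_k)C^{-1}$,
relation \eqref{close} implies \eqref{shell}. Relation \eqref{close} is trivial
for $k=0$. We assume it for $k$, and write $v=v_k$ and $J=J(v_k)$.

Condition on $w^*$ and the past. Choose orthonormal vectors $e_1,e_2$ with
\[
  w^*=\sqrt n\,\beta_0e_1,\qquad w^k=\sqrt n\,(\beta_1e_1+\beta_2e_2),
  \qquad\beta_0,\beta_2\ge0.
\]
For a new example put $G_l=\sqrt n\,x^Te_l$, so that $h=\beta_0G_1$ and
$m=\beta_1G_1+\beta_2G_2$. By the induction hypothesis,
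$\beta=(\beta_0,\beta_1,\beta_2)$ converges in probability to
\[
  \beta^*=\big(\sqrt\rho,\ (\rho-v)/\sqrt\rho,\ \sqrt{v(\rho-v)/\rho}\,\big).
\]
At $\beta=\beta^*$ the triple $(m,h,z)$ follows the scalar model.

The conditional expectations of $gG_1$, $gG_2$, $g^2$ and $g^4$ are continuous
in $\beta$ at $\beta^*$. To see this, express them in terms of $(h,z,G_2)$. The
density of $\Nor(0,\beta_0^2)$ relative to $\Nor(0,\rho)$ tends to $1$ in $L^2$
as $\beta_0^2\to\rho$. The function $g_v(\cdot;z)$ is $1/v$-Lipschitz, and $g$
has all moments at $\beta^*$. Continuity follows from the Cauchy--Schwarz
inequality. At $\beta^*$, Lemma~\ref{loss}(ii) and Gaussian integration by parts
in $G_2$ give
\[
  \E[gG_1]=J(\beta_0^*-\beta_1^*),\qquad \E[gG_2]=-J\beta_2^*,\qquad \E g^2=J.
\]

It follows that the conditional expectation of $g(h-m)-vg^2/2$ tends to $vJ/2$
in probability. It is bounded above by $\err(w^k)/(2v)$, which is uniformly
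integrable. Fatou's lemma gives \eqref{rate}.

Now let $k<K$, and let $g_i$ be the value of $g$ on example $i\in\mathcal S_k$.
By Chebyshev's inequality, the component of $\sum_ig_ix_i$ in the span of
$e_1,e_2$ is $\delta J(w^*-w^k)+o_P(\sqrt n)$, and $\sum_ig_i^2/n\to\delta J$ in
probability. The components of the $x_i$ orthogonal to this span are independent
of the $g_i$. Hence the orthogonal component of the sum equals
$(\sum_ig_i^2/n)^{1/2}$ times the corresponding component of a vector
$\xi_k\sim\Nor(0,I)$ that is independent of $w^*$ and the past. Therefore
\begin{equation}\label{batch}
  \sum_{i\in\mathcal S_k}g_ix_i
  =\delta J(w^*-w^k)+\sqrt{\delta J}\,\xi_k+o_P(\sqrt n).
\end{equation}

Compare Step~6 with \eqref{ideal}, using
$\|H_{k+1}u\|_{C^{-1}}\le\sqrt\Lambda\|u\|$. Before rounding, we obtain
$\|w^{k+1}-\bar w^{k+1}\|_{C^{-1}}=o_P(\sqrt n)$. With probability tending to
one, $\|\bar w^{k+1}\|_{C^{-1}}\le\frac32\sqrt n$, so Step~7 moves the iterate
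by $o_P(1)$. After that step $\|w^{k+1}\|_{C^{-1}}^2\le4n$, and uniform
integrability gives \eqref{close} for $k+1$.
\end{proof}

We come to the central inequality. It bounds the information that survives when
a batch is compressed into $B$ bits. The idea is to draw many copies of the
parameter from its posterior. The stored bits are as informative about each copy
as they are about $w^*$, yet they hold at most $B$ bits about all the copies
together.

For vectors $w,y_1,\dots,y_r\in\R^n$, let $\Pi$ be the orthogonal projector onto
$w^\perp$. Let $Q$ be the $r\times r$ matrix with entries $y_i^T\Pi y_j/n$, and
let $q_1,\dots,q_r$ be its eigenvalues. Define
\begin{equation}\label{Ldef}
  L_v(w;y_1,\dots,y_r)=\sum_{i=1}^r\log_+(v/q_i).
\end{equation}

\begin{lem}\label{key}
Let $Y$ be a random variable with finitely many values, and let $w\in\R^n$ be a
function of $Y$. Let $D$ consist of $b$ examples that are independent of $Y$
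given $w^*$, and let $Y'$ be a function of $(Y,D)$ with at most $2^B$ values.
Given $(Y,D)$, draw $u_1,\dots,u_r$ independently from $\law(w^*\mid Y,D)$.
Then, for $0<v\le\rho$,
\begin{equation}\label{keyineq}
  I(w^*;Y'\mid Y)\le\frac Br+b\,\E\big[g(h-m)-\tfrac12vg^2\big]
  +\frac b{2r}\,\E L .
\end{equation}
Here $L=L_v(w;u_1-w,\dots,u_r-w)$, and $h=x^Tw^*$, $m=x^Tw$, $g=g_v(m;z)$ for
one example $(x,z)$ of $D$. In addition,
\begin{equation}\label{total}
  I(w^*;D\mid Y)\le b\kappa(1+\E h^2+\E m^2).
\end{equation}
\end{lem}
\begin{proof}
Let $P^0_Y$ be the law of a batch with the same Gaussian inputs but with labels
drawn from $p_v(\cdot|x^Tw)$. Put $\eta=\E\KL(\law(D\mid Y)\|P^0_Y)\ge0$. The
chain rule gives
\begin{equation}\label{chain}
  I(w^*;D\mid Y)+\eta=b\,\E\log\frac{p(z|h)}{p_v(z|m)},
\end{equation}
and \eqref{finite} then gives \eqref{total}. If $z\sim p_v(\cdot|m)$, then
\eqref{tweedie} and Jensen's inequality show that
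$\E e^{vg^2/4}\le\E e^{G^2/4}=\sqrt2$. By \eqref{dv} and \eqref{finite}, $g^2$
is therefore integrable under the true law. We may assume that $\E L<\infty$, so
that $Q$ is almost surely nonsingular.

\smallskip\emph{Step 1: the memory constraint.}
Let $U=(u_1,\dots,u_r)$. Each $(u_i,Y,D,Y')$ has the law of $(w^*,Y,D,Y')$, and
the $u_i$ are independent given $(Y,D,Y')$. Hence
\begin{align*}
  I(U;D\mid Y)&=I(U;Y'\mid Y)+I(U;D\mid Y,Y')\\
  &\le B+\sum_{i=1}^rI(u_i;D\mid Y,Y')\\
  &=B+r\big[I(w^*;D\mid Y)-I(w^*;Y'\mid Y)\big].
\end{align*}
That is,
\begin{equation}\label{copies}
  I(w^*;Y'\mid Y)\le\frac Br+I(w^*;D\mid Y)-\frac1r\,I(U;D\mid Y).
\end{equation}
It remains to bound $I(U;D\mid Y)$ from below.

\smallskip\emph{Step 2: a test function.}
For fixed $(m,z)$, with $g=g_v(m;z)$, define
\[
  f_{m,z}(t)=\frac{p(z|m+t)}{p_v(z|m)}\,\exp\big(-gt+\tfrac12vg^2\big).
\]
Completing the square, we find for every $c\in\R$ that
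\begin{equation}\label{tangent}
  \E f_{m,z}(c+\sqrt v\,G)
  =\frac{p_v(z|m+c-vg)}{p_v(z|m)}\,e^{-g(c-vg)}\le1 .
\end{equation}
The inequality holds because $\ell_v$ lies above its tangent at $m$.

Let $\widetilde Q$ be obtained from $Q$ by replacing each eigenvalue $q_i$ with
$\max(q_i,v)$. Since $\widetilde Q\succeq Q$ and $\det\widetilde Q=e^L\det Q$,
the density of $\Nor(\mu,Q)$ is at most $e^{L/2}$ times that of
$\Nor(\mu,\widetilde Q)$, for any $\mu\in\R^r$. Since $\widetilde Q\succeq vI$,
the latter law is a mixture of translates of $\Nor(0,vI)$. By \eqref{tangent},
\begin{equation}\label{product}
  \E_{t\sim\Nor(\mu,Q)}\prod_{i=1}^rf_{m,z}(t_i)\le e^{L/2}.
\end{equation}

\smallskip\emph{Step 3: change of measure.}
Put $m_j=x_j^Tw$ and
\[
  T=\sum_{j=1}^b\sum_{i=1}^r\log f_{m_j,z_j}\big(x_j^T(u_i-w)\big).
\]
Fix $(Y,U)$ and draw $D$ from $P^0_Y$. The examples are then independent. Given
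$(m_j,z_j)$, the vector $(x_j^T(u_i-w))_{i\le r}$ is Gaussian with covariance
$Q$. Thus \eqref{product} gives $\E_{P^0_Y}e^T\le e^{bL/2}$. Apply \eqref{dv} to
$\law(D\mid Y,U)$ and $P^0_Y$, and average over $(Y,U)$. This yields
\[
  I(U;D\mid Y)+\eta\ge\E T-\tfrac b2\,\E L .
\]
Each $(u_i,Y,D)$ has the law of $(w^*,Y,D)$, so by \eqref{chain},
\[
  \tfrac1r\,\E T=I(w^*;D\mid Y)+\eta-b\,\E\big[g(h-m)-\tfrac12vg^2\big].
\]
Substituting the last two relations in \eqref{copies}, and dropping the term
$-\eta(1-1/r)$, proves \eqref{keyineq}.
\end{proof}

We next show that $L$ is small when the posterior is close to a Gaussian. It is
essential that the bound be linear in the relative entropy. A square root would
not allow us to sum the errors over the batches.

\begin{lem}\label{gram}
Let $H$ be deterministic, with $0\prec H\preceq\Lambda I$ and
$\Tr(H)/n\to v>0$. Let a probability measure $\pi$ on $\R^n$ and a vector $w$ be
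measurable with respect to a $\sigma$-field $\mathcal F$. Given $\mathcal F$,
let $y_1,\dots,y_r$ be independent with law $\pi$, where $1\le r=o(n)$. Suppose
that
\[
  \E\big|\|y_1\|^2/n-v\big|\to0,\qquad
  \limsup\tfrac1n\,\E\KL(\pi\|\Nor(0,H))\le d<\infty.
\]
Then $L=L_v(w;y_1,\dots,y_r)$ satisfies
$\limsup\frac1r\E L\le84(\Lambda/v)^2d$.
\end{lem}
\begin{proof}
Let $t=\lceil\sqrt{rn}\,\rceil$, so that $r=o(t)$ and $t=o(n)$. Let $P$ be an
orthogonal projector of rank at most $t+1$ that is determined by $\mathcal F$
and $y_1,\dots,y_{i-1}$. For $y\sim\Nor(0,H)$ we have
$\E\exp(\|Py\|^2/(4\Lambda))\le2^{(t+1)/2}$. Applying \eqref{dv} conditionally
gives $\E\|Py_i\|^2/n\le4\Lambda d+o(1)$. Therefore, uniformly in $i$ and $P$,
\begin{equation}\label{proj}
  \E\big|\|(I-P)y_i\|^2/n-v\big|\le4\Lambda d+o(1).
\end{equation}
We bound separately the two terms in the identity
\begin{equation}\label{split}
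  L=\sum_{i=1}^r\log_+(q_i/v)+\log\frac{v^r}{\det Q}.
\end{equation}

\smallskip\emph{The first term.}
Let $A=\E[y_1y_1^T\mid\mathcal F]$. Let $P$ project onto the span of $w$ and $t$
leading eigenvectors of $A$, and set $Q^\circ_{ij}=y_i^T(I-P)y_j/n$. Then
$Q\succeq Q^\circ$. The matrix $A^\circ=(I-P)A(I-P)$ has norm at most
$\Tr(A)/t$, so for $i\ne j$,
\[
  \E[(Q^\circ_{ij})^2\mid\mathcal F]=\frac{\Tr((A^\circ)^2)}{n^2}
  \le\frac{(\Tr A)^2}{tn^2}.
\]
The trace norm of an $r\times r$ matrix is at most $\sqrt r$ times its Frobenius
norm. Hence the off-diagonal part of $Q^\circ$ has expected trace norm at most
$r\sqrt{r/t}\;\E\Tr(A)/n=o(r)$. Using \eqref{proj} for the diagonal, we get
\[
  \E\Tr(vI-Q)_+\le\E\Tr(vI-Q^\circ)_+\le r(4\Lambda d+o(1)).
\]
Now $\Tr(Q-vI)_+=\Tr(Q-vI)+\Tr(vI-Q)_+$, and $\E\Tr(Q-vI)\le o(r)$. Since
$\log_+(q/v)\le(q-v)_+/v$, the first term in \eqref{split} has expectation at
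most $r(4\Lambda d/v+o(1))$.

\smallskip\emph{The second term.}
We have $\det Q=\prod_i\zeta_i$, where $\zeta_i=\|(I-P_i)y_i\|^2/n$ and $P_i$
projects onto the span of $w,y_1,\dots,y_{i-1}$. Set
$\zeta_0=v^2/(16\Lambda)\le v$. Considering the cases $\zeta_i\ge\zeta_0$ and
$\zeta_i<\zeta_0$ shows that
\begin{equation}\label{logsplit}
  \log(v/\zeta_i)\le|v-\zeta_i|/\zeta_0+\log_+(\zeta_0/\zeta_i).
\end{equation}
By \eqref{proj}, the first summand has expectation at most
$64(\Lambda/v)^2d+o(1)$.

For the second summand, let $s=\lceil vn/(16\Lambda)\rceil$. At least
$n(v/2-o(1))/\Lambda$ eigenvalues of $H$ are $v/2$ or larger. By interlacing,
the same is true of at least $4s$ eigenvalues of $(I-P_i)H(I-P_i)$ when $n$ is
large. If $y_i$ had law $\Nor(0,H)$, then $\zeta_i$ would stochastically
dominate $v\chi^2_{4s}/(2n)$. Since
\[
  \E(\chi^2_{4s})^{-s}=2^{-s}\frac{(s-1)!}{(2s-1)!}\le(2s)^{-s}
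  \qquad\text{and}\qquad\zeta_0\le vs/n,
\]
we would have $\E(\zeta_0/\zeta_i)^s\le1$, and hence
$\E\exp(s\log_+(\zeta_0/\zeta_i))\le2$. For the actual law, \eqref{dv} now gives
\[
  \E\log_+(\zeta_0/\zeta_i)\le16\Lambda d/v+o(1).
\]
We add the three bounds and use $v\le\Lambda$.
\end{proof}

We can now prove that the iterate of Algorithm~\ref{alg} already contains nearly
everything that a limited memory method knows about $w^*$.

\begin{thm}\label{suff}
Suppose that Assumptions~1 hold. There is a constant $c_0$, depending only on
$\tau,\Lambda,\nu$ and $\ell$, with the following property. Fix $K$, and let
$N=Kb$ with $N/n\to\tau$. Let $W_N$ be the final state of a deterministic
one-pass method with $o(n^2)$ bits, and let $w^K$ be computed by
Algorithm~\ref{alg} from the same examples. Then
\[
  \limsup_{n\to\infty}\frac1n\,
  \E\KL\big(\law(w^*\mid W_N,w^K)\,\big\|\,\Nor(w^K,H_K)\big)\le\frac{c_0}{K}.
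\]
\end{thm}
\begin{proof}
Let $Y_k=(W_{kb},w^k)$, and let $D_k$ be the batch indexed by $\mathcal S_k$.
Then $Y_{k+1}$ is a function of $(Y_k,D_k)$, and it takes at most $2^B$ values
for some $B=o(n^2)$. Define
\[
  \Delta_k=\E\KL\big(\law(w^*\mid Y_k)\,\|\,\Nor(w^k,H_k)\big),
  \qquad d_k=\limsup\Delta_k/n .
\]
We have $\Delta_0=0$. Writing out the densities of $\Nor(0,C)$ and
$\Nor(w^k,H_k)$, and then using \eqref{shell}, we obtain
\begin{align}
  \Delta_k&=I(w^*;Y_k)-\tfrac12\log\det(I+a_kC)
    +\tfrac12\big(\E\|w^*-w^k\|_{H_k^{-1}}^2-n\big)\nonumber\\
  &=I(w^*;Y_k)-\frac n2\int_0^{a_k}v(a)\,da+o(n).\label{Delta}
\end{align}

Assume inductively that $d_k<\infty$. Apply Lemma~\ref{key} with $Y=Y_k$,
$Y'=Y_{k+1}$, $w=w^k$, $v=v_k$ and $r=\lceil\sqrt B\,\rceil$. Both $r$ and $B/r$
are $o(n)$; this is where subquadratic memory is used.

Let $\pi=\law(w^*-w^k\mid Y_k,D_k)$. Let $\kappa$ correspond to the value
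$\underline v$ in Lemma~\ref{loss}(iv). We have $\E h^2\to\rho$ and
$\E m^2\to\rho-v_k$, so the chain rule and \eqref{total} give
\[
  \E\KL(\pi\|\Nor(0,H_k))=\Delta_k+I(w^*;D_k\mid Y_k)
  \le\Delta_k+n\delta\kappa(1+2\rho)+o(n).
\]
In view of \eqref{shell}, Lemma~\ref{gram} applies to the vectors
$y_i=u_i-w^k$. Combining it with \eqref{keyineq} and \eqref{rate}, we find
\begin{equation}\label{gain}
  \limsup\frac{I(w^*;Y_{k+1}\mid Y_k)}{n}
  \le\frac{\delta v_kJ_k}{2}
  +42\,\delta\,(\Lambda/\underline v)^2\big(d_k+\delta\kappa(1+2\rho)\big).
\end{equation}
On the other hand, $|v'(a)|\le\Lambda^2$ and $J_k\le1/\underline v$, so
\begin{equation}\label{own}
  \frac12\int_{a_k}^{a_{k+1}}v(a)\,da
  \ge\frac{\delta v_kJ_k}{2}-\delta^2(\Lambda/\underline v)^2 .
\end{equation}

We now use $I(w^*;Y_{k+1})\le I(w^*;Y_k)+I(w^*;Y_{k+1}\mid Y_k)$ in
\eqref{Delta}. The leading terms of \eqref{gain} and \eqref{own} cancel, leaving
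\[
  d_{k+1}\le(1+c\delta)d_k+c\delta^2
\]
for a constant $c$ that depends only on $\tau,\Lambda,\nu$ and $\ell$. Therefore
$d_K\le\delta(e^{c\tau}-1)$, and $\delta=\tau/K$.
\end{proof}

The main result follows.

\begin{thm}\label{main}
Suppose that Assumptions~1 hold and that $N/n\to\tau\in(0,\infty)$. Let
$v^*(\tau)$ be given by \eqref{curve}, and let $\epsilon>0$.

(a) For every sufficiently large fixed $K$, Algorithm~\ref{alg} with
$b=\lfloor N/K\rfloor$ is a one-pass method with $O(n\log n)$ bits, and
\[
  \Pr\{|\err(w^K)-v^*(\tau)|\le\epsilon\}\to1 .
\]

(b) The output $\widehat w$ of every one-pass method with $o(n^2)$ bits
satisfies
\[
  \Pr\{\err(\widehat w)\le v^*(\tau)-\epsilon\}\to0 .
\]
The probabilities are taken over $w^*$, the examples and $\omega$.
\end{thm}
\begin{proof}
Part (a) follows from \eqref{shell} and Lemma~\ref{loss}(iv).

Let $\mathcal E$ be the event in (b). For each $n$ we can fix a value of
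$\omega$ without decreasing $\Pr(\mathcal E)$, so we may take the method to be
deterministic. Take any $K$ so large that $v_K>v^*(\tau)-\epsilon/2$. Increase
$N$ to the next multiple of $K$, and let the method ignore the extra examples.

Suppose for a moment that, given $Y_K=(W_N,w^K)$, the parameter had law
$\Nor(w^K,H_K)$. The point $\widehat w$ is a function of $Y_K$. Among balls of a
given radius, the one centered at the mean has the largest Gaussian measure
(Anderson's inequality). For large $n$, the probability of $\mathcal E$ would
thus be at most
\[
  \Pr_{y\sim\Nor(0,H_K)}\{\|y\|^2\le\Tr H_K-n\epsilon/2\}\le e^{-\theta n},
  \qquad\theta=\frac{\epsilon^2}{16\Lambda^2}.
\]
Here we used the bound
$\Pr\{\|y\|^2\le\Tr H-2\sqrt{t\Tr(H^2)}\}\le e^{-t}$ for $y\sim\Nor(0,H)$
\cite[Lemma~1]{LM}.

Apply \eqref{dv} to the true and the supposed joint laws of $(Y_K,w^*)$, with
$f$ equal to $\theta n$ times the indicator of $\mathcal E$. This gives
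$\theta n\Pr(\mathcal E)\le\Delta_K+\log2$. By Theorem~\ref{suff},
$\limsup\Pr(\mathcal E)\le c_0/(\theta K)$. The left side does not depend on
$K$, so it is zero.
\end{proof}

Part (b) also holds along subsequences. Hence a method that beats $v^*(\tau)$ by
a fixed margin, with probability bounded away from zero, needs $\Omega(n^2)$
bits.

\section{Examples}\label{examples}

We now compare the optimal curve with that of the posterior mean, which is the
best estimator when all examples are stored. Let $\tau_{\rm lim}(v)$ be the
inverse of $v^*$. It is the number of examples per parameter that limited memory
needs to reach error $v$. The full memory formulas are quoted from the
literature and serve only for comparison. In every limit $v\to0$ or
$\tau\to\infty$ below, the limit $n\to\infty$ has been taken first.

\subsection{Least Squares}

Let $z=h+\sigma G$ with $\sigma>0$. The relative entropy between the label
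distributions at $h$ and $h'$ is $(h-h')^2/(2\sigma^2)$, and \eqref{finite}
follows from the convexity of $\KL$. We have $g_v=(z-m)/(\sigma^2+v)$, so
smoothing only changes the step length, and $J(v)=1/(\sigma^2+v)$. Substitution
in \eqref{curve} gives the following.

\begin{cor}\label{ls}
For least squares with $\sigma>0$, under part (1) of Assumptions~1,
\[
  \tau_{\rm lim}(v(a))=\sigma^2a+\lim_{n\to\infty}\tfrac1n\log\det(I+aC).
\]
\end{cor}

The posterior mean is a ridge estimator. Its error tends to $v(a)$, where
$a=\tau/(\sigma^2+v(a))$ \cite{DW}. Equivalently,
\[
  \tau_{\rm full}(v(a))=\sigma^2a
  +\lim_{n\to\infty}\tfrac1n\Tr\big[aC(I+aC)^{-1}\big].
\]
Limited memory therefore replaces the effective dimension by a log-determinant.
For $C=\rho I$ the price is
\[
  \tau_{\rm lim}(v)-\tau_{\rm full}(v)=\log(\rho/v)-1+v/\rho ,
\]
whatever the noise level. For instance, when $\rho=1$ and $v=\sigma^2=0.01$,
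full memory needs $1.98n$ examples and subquadratic memory needs about $5.60n$.

\subsection{Logistic Regression}

Let $z\in\{0,1\}$ and $p(1|h)=1/(1+e^{-h})$, as in the binary test problems of
\cite{BHNS}. The relative entropy between $h$ and $h'$ is at most $(h-h')^2/8$,
so \eqref{finite} holds. The curvature $\ell''(h)$ does not depend on $z$. For
$h\sim\Nor(0,\rho)$ put
\[
  \bar J=\E\,\ell''(h),\qquad\gamma=\E[\ell''(h)^2]/\bar J^2 .
\]

\begin{cor}\label{logistic}
For logistic regression, under part (1) of Assumptions~1 with $C=\rho I$,
\[
  \tau_{\rm lim}(v)=\frac1{\bar Jv}+\gamma\log\frac1v+O(1)
  \qquad\text{as }v\to0 .
\]
\end{cor}
\begin{proof}
When $C=\rho I$ we have $a=1/v-1/\rho$, so \eqref{curve} becomes
\begin{equation}\label{iso}
  \tau_{\rm lim}(v)=\int_v^\rho\frac{du}{u^2J(u)} .
\end{equation}
Every derivative of $p(z|\cdot)$ is bounded in absolute value by a constant
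times $p$, and $p_v$ inherits these bounds. Hence $\ell_v''(m;z)$ is bounded and
Lipschitz in $(m,v)$, up to $v=0$. In particular $J(v)\to\bar J$ as $v\to0$.

The heat equation $\partial_vp_v=\frac12p_v''$ implies
\[
  \big(\partial_v-\tfrac12\partial_m^2\big)\big(p_vg_v^2\big)=-p_v(\ell_v'')^2 .
\]
Summing over $z$ and integrating by parts against the density of
$\Nor(0,\rho-v)$ gives $dJ/dv=-\E(\ell_v'')^2$. Thus
$d(1/J)/dv=\gamma+O(\sqrt v)$, and $1/J(u)=1/\bar J+\gamma u+O(u^{3/2})$. We
substitute this in \eqref{iso}.
\end{proof}

The first term is the classical efficient sample size. For the comparison, let
$C=\rho I$ and let the labels be logistic or, as below, signs. The results of
\cite{BKMMZ} show that for almost every $\tau$ the error of the posterior mean
tends to a solution $v$ of
\begin{equation}\label{full}
  \tau=(1/v-1/\rho)/J(v).
\end{equation}
(That paper determines the overlap of posterior samples up to sign. The sign is
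not ambiguous here, since the posterior is strongly log-concave.) For logistic
regression the right side of \eqref{full} is $1/(\bar Jv)+O(1)$. Limited memory
therefore costs about $\gamma n\log(1/v)$ additional examples. The coefficient
$\gamma$ is the normalized second moment of the sampled curvature.

\subsection{Halfspaces}

Let $z=1$ if $h\ge0$ and $z=-1$ otherwise. The loss takes the values $0$ and
$\infty$, and is convex. Let $\varphi$ and $\Phi$ be the standard normal density
and distribution function. Then $p_v(z|m)=\Phi(zm/\sqrt v)$, and \eqref{finite}
follows from $-\log\Phi(t)=O(1+t^2)$. Put
\[
  c_1=\frac1{\sqrt{2\pi}}\int_{\R}\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)}\,dt
  \approx0.72 .
\]

\begin{cor}\label{half}
Consider sign labels, under part (1) of Assumptions~1 with $C=I$. Among linear
classifiers computed in one pass with $o(n^2)$ bits, the optimal
misclassification rate, in the sense of Theorem~\ref{main}, is
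$\pi^{-1}\arcsin\sqrt{v^*(\tau)}$. As $\tau\to\infty$ this rate equals
\[
  \frac{2+o(1)}{\pi c_1\tau}\approx\frac{0.88}{\tau}.
\]
\end{cor}
\begin{proof}
Write $v^*=v^*(\tau)$. The misclassification rate of $\widehat w\ne0$ is
$\vartheta/\pi$, where $\vartheta$ is its angle with $w^*$ in the $\Sigma$ inner
product. Rescale the output so that $\|\widehat w\|_\Sigma^2=n(1-v^*)$. Then
\[
  \err(\widehat w)=2-v^*-2\sqrt{1-v^*}\cos\vartheta+o_P(1),
\]
and Theorem~\ref{main}(b) gives $\cos\vartheta\le\sqrt{1-v^*}+o_P(1)$. By
Lemma~\ref{iter}, Algorithm~\ref{alg} has $\cos\vartheta\to\sqrt{1-v_K}$.

Next, $J(v)=v^{-1}\E[\varphi(t)^2/(\Phi(t)\Phi(-t))]$ with
$t\sim\Nor(0,(1-v)/v)$. Dominated convergence gives $\sqrt v\,J(v)\to c_1$ as
$v\to0$. By \eqref{iso}, $\tau_{\rm lim}(v)\sim2/(c_1\sqrt v)$.
\end{proof}

Equation \eqref{full} gives $\tau\sim1/(c_1\sqrt v)$, which is the Bayes error
$0.44/\tau$ of Opper and Haussler \cite{OH}. In the limit of small error,
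subquadratic memory thus requires exactly twice as many examples.

\section{Related Work}\label{related}

Algorithm~\ref{alg} and its learning curve come from the statistical physics of
on-line learning. Kinouchi and Caticha \cite{KC} and Biehl and Riegler \cite{BR}
optimized the scalar weight given to each new example in a perceptron update,
and found the rate $0.88/\tau$. General comparisons of on-line and batch
learning were made by Opper \cite{Opper} and by Van den Broeck and Reimann
\cite{VR}. Manoel et al.\ \cite{MKTZ} studied mini-batch versions by means of
approximate message passing. The conditioning argument in Lemma~\ref{iter} is a
simple case of state evolution \cite{BM}. We claim no novelty for these parts.
Those works optimize within a prescribed family of updates, or analyze a given
scheme. Theorem~\ref{main}(b) shows that, in our setting, the resulting curve is
a limit for all algorithms with subquadratic memory.

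Celentano, Montanari and Wu \cite{CMW} proved an exact optimality theorem in the
same high-dimensional regime. It concerns first-order methods that multiply
repeatedly by the full data matrix. Their restriction is on the form of the
iteration, while ours is on the number of stored bits.

The closest lower bounds concern regression with isotropic Gaussian inputs and
negligible noise. Building on the work of Raz \cite{Raz}, Sharan, Sidford and
Valiant \cite{SSV} showed that a method with $n^2/4$ bits needs
$\Omega(n\log\log(1/\epsilon))$ examples to reach a sufficiently small distance
$\epsilon$. Two recent preprints \cite{OA1,OA2} obtain the order
$n\log(1/\epsilon)$ for exact labels; the explicit bound in \cite{OA2} is
$2^{-16}n\log_2(1/\epsilon)$ for $o(n^2)$ bits. For $C=I$ and $v=\epsilon^2$,
Corollary~\ref{ls} gives the exact value
$n[2\log(1/\epsilon)+\sigma^2(\epsilon^{-2}-1)]$. Those results allow the
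accuracy to depend on $n$, and \cite{OA1,OA2} allow $\sigma=0$, so ours does not
contain them. Dagan, Kur and Shamir \cite{DKS} proved quadratic space bounds for
other streaming problems of linear prediction.

Using many posterior samples is not a new device. The exchangeability of $w^*$
with such samples is the Nishimori identity, which is used throughout
\cite{BKMMZ}. Step~1 of Lemma~\ref{key} is akin to the pinning lemma
\cite{Montanari} and to the high moments used in \cite{Raz,SSV}. The exact
constant comes from running the optimal method alongside the competitor, from
the test function in \eqref{tangent}, and from the linear bound of
Lemma~\ref{gram}.

Several streaming methods with $O(n)$ storage match the batch estimator to
leading order once $N$ is large enough \cite{PJ,FGKS}; see \cite{JP} for recent
finite-sample results. Corollary~\ref{logistic} agrees with this. It identifies
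the next term, and shows that no limited memory method removes it.

\section{Final Remarks}\label{final}

We have determined the best one-pass accuracy attainable with subquadratic
memory under Assumptions~1. The result supports the form of iteration chosen in
\cite{BHNS}: with a smoothed loss and the right matrix, \eqref{sqn} cannot be
improved upon. We have not shown that limited memory BFGS updating produces that
matrix, nor bounded the number of Hessian samples needed to approximate it.

The result also gives the cost of separating the curvature samples from the
gradient samples. In least squares, a method that could multiply by the Hessian
of the examples already seen would recover the posterior mean from the single
vector $\sum_iz_ix_i$. A method that knows the population Hessian exactly, but
has forgotten the examples, pays the difference between the log-determinant and
the trace in section~\ref{examples}.

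Our analysis does not cover repeated passes over a stored training set, which
the experiments in \cite{BHNS} use. Nor does it cover non-Gaussian inputs or
parameters, non-convex losses, multi-class models, or a ratio $N/n$ that grows
with $n$. It would also be interesting to find the optimal curve for $cn^2$ bits
as a function of $c$.

\end{document}
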